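# Minimax Experimental Design for Every Design Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

When responses are costly, a least squares fit has to be estimated from a few of them. If nothing is assumed about the responses, the best design solves a minimax problem over all sampling schemes and all estimators. Dereziński, Clarkson, Mahoney and Warmuth (2019) formulated this problem and left open whether its solution can be approximated efficiently for a given $n\times d$ matrix. We give a polynomial-time unbiased design that reads at most $d+1$ more responses than the optimal unbiased design, for every matrix, every positive definite quadratic criterion and every accuracy $\varepsilon$. Whereas earlier bounds address the hardest matrices, ours identifies the optimum for each matrix. Up to $d+2$ responses, it equals $\sum_i s_i/(s_i+\varepsilon)$, where $s_i$ is an explicit score of row $i$. A second formula gives the optimum up to $O(d)$ when bias is allowed. Both lower bounds cover adaptive and nonlinear procedures, and an additive error of order $d$ is unavoidable unless $\mathrm P=\mathrm{NP}$. The main tool is a finite-sample oracle inequality: the variance of the best imputation from an $r$-dimensional space can be matched, without bias, at the price of $r+1$ responses.

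## 1 Introduction

In many regression problems the covariates of all units are known in advance, while each response requires an experiment. The learner chooses which responses to read and then estimates the least squares fit of the complete data. Classical optimal design makes this choice under a linear model with homoscedastic noise. For a given design matrix, its optimum can be approximated in polynomial time (Allen-Zhu et al., 2017; Nikolov et al., 2019).

Without a model, the residuals may concentrate on any fixed set of rows, so the choice has to be random. Dereziński et al. (2019) defined the *minimax-optimal design* of a matrix $X$ as the unbiased procedure with the smallest worst-case ratio of estimation error to residual sum of squares. They bounded the minimax value and showed that the bound is tight up to a constant for some matrices. They also asked about efficiently approximating the optimal design of a given matrix, and left this open even within a restricted family of volume sampling designs.

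The difficulty is the size of the search space. A design consists of a distribution over exponentially many subsets together with an estimator for each subset. Existing guarantees analyze one such design and do not compare it with the best design for the same matrix (Table 1).

**Table 1.** Responses sufficient for accuracy $\varepsilon$. The first three rows concern prediction error. The fourth concerns parameter error, with $\phi=\operatorname{tr}(X^\top X)^{-1}$. The last two cover both. The numbers $k_u$ and $k_a$ are the optima *for the given matrix* over unbiased designs and over all designs.

| | Unbiased | Number of responses |
|---|---|---|
| Chen and Price (2019) | no | $O(d/\varepsilon)$ |
| Chkifa and Dolbeault (2024) | no | $(1+o(1))\,d/\varepsilon$ as $\varepsilon\to0$ |
| Dereziński et al. (2022) | yes | $O(d\log d+d/\varepsilon)$ |
| Dereziński et al. (2019) | yes | $O(d\log n+\phi/\varepsilon)$ |
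| Theorem 1 | yes | $k_u+d+1$ |
| Theorem 2 | no | $k_a+13d/4+2$ |

We treat the unread responses as missing data. We build an unbiased pseudo-response for every row and fit least squares to all $n$ rows. If the best linear imputation were known, this would reduce design to choosing one sampling probability per row. We show that not knowing it costs only $d+1$ responses.

We make four contributions.

- We determine the optimal size of an unbiased design for every matrix up to $d+1$ responses, and attain it in polynomial time (Theorem 1). We do the same up to $O(d)$ responses for arbitrary estimators (Theorem 2).
- We prove that the additive error cannot be reduced to $o(d)$ in polynomial time unless $\mathrm P=\mathrm{NP}$ (Theorem 3).
- We give an $O(nd^2)$-time variant that reads at most $d\ln(en/d)$ more responses than the unbiased optimum in expectation (Theorem 4).
- We prove an oracle inequality for unbiased estimation of any linear function of the responses, with no condition on the covariates (Theorem 5).

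Proofs not given in the text appear in the appendices.

## 2 Related works

Dereziński and Warmuth (2018) showed that least squares on a volume-sampled subset is unbiased. Combining volume sampling with importance sampling gives the unbiased bounds in Table 1, while the biased bounds come from randomized spectral sparsification. Recent work studies constrained regression (Gajjar et al., 2026) and the value of seeing the responses before selecting rows (Borodow, 2026). We know of no earlier result that comes within $O(d)$ responses of the minimax optimum for every matrix.

The closest approximation results are for classical A-optimal design. Nikolov et al. (2019) round a convex relaxation by tilted volume sampling, and they also prove hardness of approximation. There the noise covariance is known and the solution is a single subset. Here the residual vector is adversarial, and the distribution and the estimator are both part of the solution.

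Correcting an imputation by inverse probability weighting gives the difference estimator of survey sampling (Cassel et al., 1976) and the doubly robust estimator (Robins et al., 1994). Godambe and Joshi (1965) proved the classical lower bound for unbiased estimation of a total, and Lemma 8 is of the same type. The cube method (Deville and Tillé, 2004) balances $r$ covariates while leaving at most $r$ units undecided. Theorem 5 has a similar overhead, and gives an exact variance inequality for vector targets. Kim et al. (2021) regress doubly robust pseudo-rewards on the contexts of all arms of a bandit. Our fast variant uses an estimator of that form with new sampling probabilities.

Several tools in our proofs are known. Symmetric polynomials describe the error of determinantal interpolation (Guruswami and Sinop, 2012; Belhadji et al., 2020), and the adjugate identity in Appendix B appears in Rodomanov and Kropotov (2020). We derandomize as in Deshpande and Rademacher (2010) and combine designs by approachability (Blackwell, 1956). Lemma 9 rests on the fact that adaptivity does not help under a Gaussian prior (Wasilkowski and Woźniakowski, 1984). The new steps are to debias determinantal interpolation so that its error is bounded equally in all directions, and to rescale it by the row scores.

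## 3 Proposed estimators and algorithms

### 3.1 Settings and assumptions

The matrix $X\in\mathbb R^{n\times d}$, with rows $x_i^\top$, is known. The vector $y\in\mathbb R^n$ is fixed, arbitrary and hidden. Write
$$w(y)=X^+y,\qquad P=I-XX^+,\qquad L(y)=\|Py\|^2=\min_w\|Xw-y\|^2 .$$

**Assumption 1. Nondegenerate design.** The matrix $X$ has rank $d<n$ and no zero row. Zero rows can always be deleted.

**Assumption 2. Quadratic criterion.** The error of an estimate $\hat w$ is $\|M(\hat w-w(y))\|^2$ for a known invertible $M\in\mathbb R^{d\times d}$.

The choice $M=I$ gives parameter error. The choice $M=(X^\top X)^{1/2}$ gives the excess loss $\|X\hat w-y\|^2-L(y)$. The *score* of row $i$ is $s_i=\|MX^+e_i\|^2>0$. For excess loss it equals the leverage $\ell_i=x_i^\top(X^\top X)^{-1}x_i$.

A *design of size $k$* is a randomized procedure that always reads at most $k$ entries of $y$, possibly adaptively, and returns $\hat w$. It is *$\varepsilon$-accurate* if
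$$\mathbb E\|M(\hat w-w(y))\|^2\le\varepsilon L(y)\qquad\text{for all }y. \tag{1}$$
It is *unbiased* if $\mathbb E\hat w=w(y)$ for all $y$. Let $k_a(\varepsilon)$ be the smallest size of an $\varepsilon$-accurate design, and $k_u(\varepsilon)$ the smallest size of an unbiased one. The minimax value is $R_k^*=\inf\{\varepsilon:k_u(\varepsilon)\le k\}$. Our results also apply to the formulation of Dereziński et al. (2019), which uses random responses (Appendix A).

We write $\langle\cdot,\cdot\rangle$ for the trace inner product, $\|\cdot\|_*$ for the nuclear norm, and $U_+$ for the positive part of a symmetric matrix. Running times of designs count real arithmetic operations, with square roots and symmetric eigendecompositions as primitives.

### 3.2 Determinantal pseudo-responses

Fix a subspace $\mathcal V\subset\mathbb R^n$ of dimension $r$, a budget $k$ with $r<k<n$, and a working covariance $C\succ0$. Call $H\in\mathbb R^{n\times n}$ *admissible* if it has at most $k$ nonzero columns and $Hv=v$ for all $v\in\mathcal V$. Computing $Hy$ then requires at most $k$ responses.

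Let the columns of $W$ be an orthonormal basis of $\mathcal V^\perp$, and put
$$K=W(W^\top CW)^{-1}W^\top .$$
Draw the set $T$ of *unread* rows, with $|T|=n-k$, with probability proportional to $\det K_{TT}$. Let $J_T$ and $\operatorname{Adj}_T$ be the inverse and the adjugate of $K_{TT}$, padded with zeros to size $n\times n$.

The vector $(I-J_TK)y$ keeps the observed entries and fills in the others by minimizing the quadratic form $K$. This imputation is biased, but its mean is a known linear map of $y$, which we invert. With sums over all sets of size $n-k$, define
$$F=\frac{\sum_T\operatorname{Adj}_T}{\sum_T\det K_{TT}},\qquad \Pi=I-FK,\qquad H_T=\Pi^{-1}(I-J_TK). \tag{2}$$
The pseudo-response vector is $H_Ty$.

### 3.3 Algorithm

One working covariance protects against residuals with that covariance. Algorithm 1 mixes many of them to protect against every residual. It estimates $Ay$ for an arbitrary $A\in\mathbb R^{q\times n}$ with columns $a_i$. Its parameters are
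$$\theta=1-\frac1{2n},\qquad \delta^2=\frac1{2n^2},\qquad \beta=\frac1{12n^3},\qquad \tilde A=\begin{pmatrix}A\\ \delta I\end{pmatrix}.$$
Given $\Sigma\succ0$ and a matrix $\Gamma$, the subroutine $\mathrm{Select}(\Sigma,\Gamma)$ returns an admissible $H$ such that $D=\tilde A(H-I)$ satisfies
$$\langle D^\top D,\Sigma\rangle+\langle D,\Gamma\rangle\le\theta\operatorname{tr}\Sigma. \tag{3}$$
It rescales the coordinates and chooses the set $T$ in (2) greedily (Appendix C).

> **Algorithm 1. Mixed determinantal design**
>
> **Input:** $A$, $\mathcal V$, and an integer $\mu\ge\sum_i\|a_i\|^2/(1+\|a_i\|^2)$.
>
> 1. Set $k=\mu+r+1$. If $k\ge n$, read all of $y$ and return $Ay$.
> 2. Set $U_0=0$ and $\Gamma_0=0$. For $j=0,\dots,\beta^{-4}-1$, compute:
>    - $\rho_j=\big(4\beta^{-6}+\|(U_j)_+\|_F^2+\|\Gamma_j\|_F^2\big)^{1/2}$;
>    - $H_j=\mathrm{Select}\big((U_j)_++\beta\rho_jI,\ \Gamma_j\big)$ and $D_j=\tilde A(H_j-I)$;
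>    - $U_{j+1}=U_j+D_j^\top D_j-\theta I$ and $\Gamma_{j+1}=\Gamma_j+D_j$.
> 3. Let $\bar H$ be the average of the $H_j$. Draw $j$ uniformly and read $y$ at the nonzero columns of $H_j$.
> 4. Form $\tilde y=\bar H^{-1}H_jy$ and return $A\tilde y$.

For regression we take $A=MX^+/\sqrt\varepsilon$ and $\mathcal V=\operatorname{col}(X)$, and report $\hat w=X^+\tilde y$.

### 3.4 A fast variant

Put the rows in uniformly random order. Let $V_i=\sum_{j\le i}x_jx_j^\top$, and let $h_i=x_i^\top V_i^+x_i$ be the online leverage score (cf. Cohen et al., 2016). Read each $y_i$ independently with probability
$$p_i=\frac{s_i+\varepsilon(h_i-\ell_i)}{s_i+\varepsilon(1-\ell_i)}, \tag{4}$$
and let $I_i$ indicate that it was read. Starting from $\hat w_0=0$, compute
$$\tilde y_i=x_i^\top\hat w_{i-1}+\frac{I_i}{p_i}\big(y_i-x_i^\top\hat w_{i-1}\big),\qquad \hat w_i=V_i^+\sum_{j\le i}x_j\tilde y_j, \tag{5}$$
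and return $\hat w_n$. With rank-one updates this takes $O(nd^2)$ operations.

## 4 Theoretical results

Section 4.1 states the main theorems. Section 4.2 gives the oracle inequality behind the upper bounds. Section 4.3 gives the tools for the lower bounds and finishes the proof of Theorem 1.

### 4.1 The optimal number of responses

Define
$$\kappa(\varepsilon)=\sum_{i=1}^n\frac{s_i}{s_i+\varepsilon}.$$

**Theorem 1** (Unbiased designs). *Under Assumptions 1 and 2, for every $\varepsilon>0$,*
$$\lceil\kappa(\varepsilon)\rceil\le k_u(\varepsilon)\le\lceil\kappa(\varepsilon)\rceil+d+1 .$$
*Algorithm 1 attains the upper bound in polynomial time with a nonadaptive linear estimator.*

For $d\le k<n$, let $\tau_k>0$ solve $\kappa(\tau_k)=k$. It is the largest eigenvalue of $uu^\top/k-\operatorname{diag}(s)$, where $u_i=\sqrt{s_i}$. Theorem 1 gives
$$R^*_{k+d+1}\le\tau_k\le R_k^* .$$
Thus, with $d+1$ extra responses, Algorithm 1 is at least as accurate as the minimax-optimal design.

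When no row dominates, the guarantee also holds multiplicatively at the same budget. Suppose $k>d+1$ and $\max_is_i\le\tau_k$. Then $\kappa(\alpha\tau_k)\le 2k/(1+\alpha)$ for $\alpha\ge1$. Hence Algorithm 1 with size $k$ attains accuracy $\frac{k+d+1}{k-d-1}R_k^*$.

Allowing bias changes the answer by an explicit term. Let $G\in\mathbb R^{d\times n}$ have columns $2\varepsilon^{3/2}MX^+e_i/(s_i+\varepsilon)^2$, and put
$$\kappa_a(\varepsilon)=\kappa(\varepsilon)-\|GP\|_* .$$

**Theorem 2** (Arbitrary designs). *Under Assumptions 1 and 2, for every $\varepsilon>0$,*
$$\kappa_a(\varepsilon)-d/4\le k_a(\varepsilon)\le\kappa_a(\varepsilon)+3d+2 .$$
*The upper bound is attained in polynomial time. Moreover, $\|GP\|_*\le2\sqrt{d\,\kappa(\varepsilon)}$.*

Unbiasedness therefore costs $O(\sqrt{d\kappa}+d)$ responses on every matrix. Section 5 shows that the order $\sqrt{d\kappa}$ occurs.

For rational inputs, $\kappa$ is computable exactly in polynomial time in the bit model. The next theorem shows that the resulting additive error has the best possible order.

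**Theorem 3** (Hardness). *There is a constant $c>0$ with the following property. Given a rational $X$ with $X^\top X=6I$, and with $M=I$ and $\varepsilon=1/6$, it is NP-hard to distinguish $k_u(\varepsilon)\le d$ from $k_a(\varepsilon)>(1+c)d$.*

Since $k_a\le k_u$, this applies to both optima. It also applies to excess loss, because $X^\top X$ is a multiple of the identity. For parameter error, Appendix G shows that the gap $cd$ persists at budgets much larger than $d$.

**Theorem 4** (Fast variant). *Under Assumptions 1 and 2, the estimator (5) is unbiased and satisfies (1) with equality for every $y$. It reads at most $k_u(\varepsilon)+d\ln(en/d)$ responses in expectation.*

### 4.2 An oracle inequality for imputation

**Theorem 5.** *Let $A\in\mathbb R^{q\times n}$, let $\mathcal V\subset\mathbb R^n$ be a subspace of dimension $r$, and let $\omega_1,\dots,\omega_n>0$. Let $\mu$ be an integer with $\sum_i\|a_i\|^2/(\|a_i\|^2+\omega_i)\le\mu$. In time polynomial in $n$ and $q$, one can construct a random matrix $\hat A$ with at most $\mu+r+1$ nonzero columns such that $\mathbb E\hat A=A$ and*
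$$\mathbb E\|\hat Ay-Ay\|^2\le\min_{v\in\mathcal V}\sum_i\omega_i(y_i-v_i)^2\qquad\text{for all }y. \tag{6}$$

To interpret (6), suppose rows are read independently with probabilities $p_i$. For a fixed imputation $v$, the estimator $\sum_ia_i\{v_i+(I_i/p_i)(y_i-v_i)\}$ has variance $\sum_i\omega_i(y_i-v_i)^2$, where $\omega_i=(1/p_i-1)\|a_i\|^2$. For these weights the hypothesis reads $\sum_ip_i\le\mu$. Theorem 5 thus matches an oracle that chooses $v$ after seeing all of $y$, with leading constant one and no remainder.

The proof uses two lemmas. The first bounds the error of (2) using only the diagonal of $C$.

**Lemma 6** (Isotropic error). *Let $\mu\ge0$ be an integer and $k=\mu+r+1<n$. Suppose $\sum_iC_{ii}/(1+C_{ii})\le\mu+1/(2n)$. Then:*

1. *$F$ commutes with $K$, $\Pi\succ0$, and $\Pi^{-1}F\prec\theta I$.*
2. *$\operatorname{Adj}_T\succeq0$ for all $T$, and $K\operatorname{Adj}_T=0$ whenever $\det K_{TT}=0$.*
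3. *$H_T$ is admissible whenever $\det K_{TT}>0$. Also $\mathbb EH_T=I$ and $\mathbb E(H_T-I)C(H_T-I)^\top\prec\theta I$.*

Any covariance can be rescaled so that its diagonal consists of the squared column norms of $\tilde A$. Doing so turns Lemma 6 into (3).

**Lemma 7** (Selection). *For the inputs of Algorithm 1 with $k<n$, and for any $\Sigma\succ0$ and $\Gamma$, an admissible $H$ satisfying (3) can be found deterministically in polynomial time.*

### 4.3 Lower bounds

**Lemma 8.** *On the input $y=0$, every unbiased $\varepsilon$-accurate design reads row $i$ with probability at least $s_i/(s_i+\varepsilon(1-\ell_i))$.*

*Proof.* Call this probability $\pi_i$. By (1), the output on $y=0$ is zero almost surely. Run the design on $y=e_i$ with the same random seed. The two runs agree until row $i$ is read, so the output is zero outside an event of probability $\pi_i$. Unbiasedness and the Cauchy–Schwarz inequality give
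$$s_i=\|\mathbb EM\hat w\|^2\le\pi_i\,\mathbb E\|M\hat w\|^2\le\pi_i\big(s_i+\varepsilon L(e_i)\big).$$
Finally, $L(e_i)=1-\ell_i$. ∎

For biased designs we first reduce to linear estimators.

**Lemma 9** (Linearization). *Suppose an $\varepsilon$-accurate design of size $k$ exists. Put $A=MX^+$. Let $\mathcal B$ be the set of $d\times n$ matrices $B$ with at most $k$ nonzero columns and $BX=AX$.*

1. *For every $\Sigma\succeq0$ with kernel $\operatorname{col}(X)$, some $B\in\mathcal B$ has $\operatorname{tr}\big((B-A)\Sigma(B-A)^\top\big)\le\varepsilon\operatorname{tr}\Sigma$.*
2. *For every $\varepsilon'>\varepsilon$, some finitely supported random $\hat A\in\mathcal B$ has $\mathbb E(\hat A-A)^\top(\hat A-A)\preceq\varepsilon'P$.*

*Proof of Theorem 1.* Summing Lemma 8 over the rows gives $k_u\ge\kappa$. For the upper bound, apply Theorem 5 with $A=MX^+/\sqrt\varepsilon$, $\mathcal V=\operatorname{col}(X)$, $\omega_i=1$ and $\mu=\lceil\kappa\rceil$. The estimate $\hat w=\sqrt\varepsilon M^{-1}\hat Ay$ is unbiased, and (6) becomes (1). ∎

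## 5 A worked example

For each $j\le d$, let $X$ have $h$ rows equal to $e_j^\top$ and $h$ rows equal to $2e_j^\top$. Consider excess loss with $\varepsilon=1/(5h)$. The scores are $\varepsilon$ and $4\varepsilon$, so $\kappa=1.3\,dh$.

Row $j$ of $G$ has entries $1/2$ and $4/25$ on the two groups belonging to coordinate $j$. The rows of $GP$ are therefore orthogonal, each with norm $\frac{21}{25}\sqrt{h/5}$. This gives $\|GP\|_*\approx0.33\sqrt{d\kappa}$. Table 2 evaluates the theorems at one size.

**Table 2.** Numbers of responses for $d=10$ and $h=10^4$.

| Quantity | Value |
|---|---|
| Worst-case rate $d/\varepsilon$ | 500,000 |
| All rows, also the capped count $\sum_i\min(1,s_i/\varepsilon)$ | 200,000 |
| Fast variant, in expectation | at most 130,121 |
| Optimal unbiased design | 130,000 to 130,011 |
| Optimal design with bias allowed | 129,622 to 129,656 |

## 6 Conclusion

For every design matrix, the number of responses needed to estimate the least squares fit is given by an explicit formula up to an additive $O(d)$, with or without unbiasedness. Nonadaptive linear estimators attain these numbers in polynomial time. Reducing the additive term to a small multiple of $d$ is NP-hard. This settles the approximability of minimax experimental design, measured in responses, up to the constant in the additive term.

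## A Technical lemmas

Let $\sigma_j$ denote the $j$th elementary symmetric polynomial. The next lemma is a quantitative form of Darroch's (1964) rule for the mode. Its proof uses the extremal argument of Hoeffding (1956).

**Lemma 10.** *Let $\lambda\in(0,\infty)^N$, let $\mu\ge0$ be an integer, and let $0\le\eta<1$. If $\sum_j\lambda_j/(1+\lambda_j)\le\mu+\eta$, then*
$$\sigma_{\mu+1}(\lambda)\le\theta_0\,\sigma_\mu(\lambda),\qquad\text{where }\ \theta_0=\frac{\mu+\eta}{(\mu+1)(1-\eta)} .$$

*Proof.* Let $\xi$ be a sum of independent Bernoulli variables with means $p_j=\lambda_j/(1+\lambda_j)$. Then $\mathbb P(\xi=i)$ is proportional to $\sigma_i(\lambda)$. It suffices to show that $\mathbb P(\xi=\mu+1)-\theta_0\mathbb P(\xi=\mu)\le0$.

Maximize this difference over $p\in[0,1]^N$ with the given sum, and choose a maximizer with the most coordinates in $\{0,1\}$. With $p_i+p_j$ and the other coordinates fixed, the objective is affine in $p_ip_j$. If two interior coordinates differ, their product can move in both directions, so its coefficient is zero. One of them can then be moved to the boundary, which contradicts the choice of maximizer.

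At the maximizer, therefore, $\xi=a+\mathrm{Bin}(b,u)$ with $0<u<1$ and $a+bu\le\mu+\eta$. Put $j=\mu-a\ge0$. If $b\le j$, then $\mathbb P(\xi=\mu+1)=0$. Otherwise $u\le(j+\eta)/b$, and
$$\frac{\mathbb P(\xi=\mu+1)}{\mathbb P(\xi=\mu)}=\frac{b-j}{j+1}\cdot\frac u{1-u}\le\frac{j+\eta}{j+1}\cdot\frac{b-j}{b-j-\eta}\le\theta_0 .\qquad∎$$

**Lemma 11** (Feige et al., 2002). *For some $\gamma>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least a $\gamma$ fraction of the edges monochromatic.*

*Remark (random responses).* Dereziński et al. (2019) take $M=I$, nonadaptive unbiased designs and random $y$. Their criterion equals the supremum of $\mathbb E\|\hat w-w(y)\|^2/\mathbb E\|y-XX^+\mathbb Ey\|^2$. The denominator is at least $\mathbb EL(y)$, so (1) bounds this ratio by $\varepsilon$.

Conversely, a bound of $\varepsilon$ on the ratio gives (1) for fixed $y\notin\operatorname{col}(X)$. For $y\in\operatorname{col}(X)$, mix in another vector with probability tending to zero. Our designs are nonadaptive, so Theorem 1 holds for their definition too.

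## B Proof of Lemma 6

Put $N=n-r$, $m=\mu+1$ and $t=n-k=N-m\ge1$. The matrix $K$ does not depend on the choice of $W$. Choose $W$, with columns $w_j$, so that $W^\top CW=\operatorname{diag}(\lambda)$. Then $K=\sum_j\lambda_j^{-1}w_jw_j^\top$, $\ker K=\mathcal V$, and $KCK=K$.

**Part 1.** The function $x/(1+x)$ is increasing and concave. Cauchy interlacing and then Jensen's inequality give
$$\sum_j\frac{\lambda_j}{1+\lambda_j}\le\operatorname{tr}\big(C(I+C)^{-1}\big)\le\sum_i\frac{C_{ii}}{1+C_{ii}}\le\mu+\frac1{2n}.$$
So Lemma 10 applies with $\eta=1/(2n)$, both to $\lambda$ and to each vector $\lambda_{-j}$ obtained by deleting one coordinate. Since $\mu+2\le n$,
$$\theta_0=1-\frac{1-\eta(\mu+2)}{(\mu+1)(1-\eta)}<1-\frac1{2n}=\theta .$$

The matrix $\sum_T\operatorname{Adj}_T$ is the gradient at $K$ of the sum of the principal $t\times t$ minors. That sum is invariant under orthogonal conjugation, so the gradient can be computed in an eigenbasis of $K$. There it is diagonal, and each diagonal entry is $\sigma_{t-1}$ of the other eigenvalues.

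Now use $\sigma_i(1/\lambda)=\sigma_{N-i}(\lambda)/\prod_j\lambda_j$ and $\sigma_m(\lambda)=\sigma_m(\lambda_{-j})+\lambda_j\sigma_{m-1}(\lambda_{-j})$. The eigenvalues are as follows.

| | on $\mathcal V$ | on $w_j$ |
|---|---|---|
| $F$ | $\sigma_{m+1}(\lambda)/\sigma_m(\lambda)$ | $\lambda_j\sigma_m(\lambda_{-j})/\sigma_m(\lambda)$ |
| $\Pi$ | $1$ | $\lambda_j\sigma_{m-1}(\lambda_{-j})/\sigma_m(\lambda)$ |
| $\Pi^{-1}F$ | $\sigma_{m+1}(\lambda)/\sigma_m(\lambda)$ | $\sigma_m(\lambda_{-j})/\sigma_{m-1}(\lambda_{-j})$ |

Thus $F$ commutes with $K$ and $\Pi\succ0$. Newton's inequality gives $\sigma_{m+1}/\sigma_m\le\sigma_m/\sigma_{m-1}$. By Lemma 10, both entries in the last row are at most $\theta_0<\theta$.

**Part 2.** The adjugate of a positive semidefinite matrix is positive semidefinite. If $\det K_{TT}=0$, each column $u$ of $\operatorname{Adj}_T$ is supported on $T$ and satisfies $K_{TT}u_T=0$. Hence $u^\top Ku=0$, and so $Ku=0$.

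**Part 3.** The columns of $I-J_TK$ indexed by $T$ vanish, and both this matrix and $\Pi$ fix $\mathcal V$. So $H_T$ is admissible, and
$$H_T-I=\Pi^{-1}(F-J_T)K. \tag{7}$$
The matrices $F$ and $\mathbb EJ_T$ differ only by the terms with $\det K_{TT}=0$. Part 2 therefore gives $\mathbb EJ_T\preceq F$ and $\mathbb EJ_TK=FK$. Thus $\mathbb EH_T=I$. Using $KCK=K$ and $J_TKJ_T=J_T$,
$$\mathbb E(H_T-I)C(H_T-I)^\top=\Pi^{-1}(\mathbb EJ_T-FKF)\Pi^{-1}\preceq\Pi^{-1}F\prec\theta I .\qquad∎$$

## C Proof of Lemma 7

**Rescaling.** Let $\tilde s_i=\|a_i\|^2+\delta^2$ and $Z=\operatorname{diag}\big(\sqrt{\tilde s_i/\Sigma_{ii}}\big)$. Then $C=Z\Sigma Z$ has diagonal entries $\tilde s_i$, and
$$\|\tilde AZ^{-1}\|_F^2=\operatorname{tr}\Sigma .$$
The function $x/(1+x)$ is 1-Lipschitz on $[0,\infty)$ and $n\delta^2=1/(2n)$, so $C$ satisfies the hypothesis of Lemma 6.

Construct $K,F,\Pi,H_T$ from $C$ and the subspace $Z\mathcal V$. Then $H=Z^{-1}H_TZ$ is admissible for $\mathcal V$. Put $B=\tilde AZ^{-1}\Pi^{-1}$. By (7), $\tilde A(H-I)$ equals $D_T=B(F-J_T)KZ$.

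**An affine objective.** For symmetric $J$, define
$$f(J)=\operatorname{tr}\big(B(FKF-FKJ-JKF+J)B^\top\big)+\langle B(F-J)KZ,\Gamma\rangle-\theta\operatorname{tr}\Sigma .$$
Write this affine function as $f(J)=\alpha+\langle Y,J\rangle$ with $Y$ symmetric. The identities $KCK=K$ and $J_TKJ_T=J_T$ give
$$f(J_T)=\langle D_T^\top D_T,\Sigma\rangle+\langle D_T,\Gamma\rangle-\theta\operatorname{tr}\Sigma .$$
By part 1 of Lemma 6,
$$f(F)=\operatorname{tr}\big(\tilde AZ^{-1}\Pi^{-1}FZ^{-1}\tilde A^\top\big)-\theta\operatorname{tr}\Sigma<0 .$$

For $|T|=n-k$, put $g(T)=\alpha\det K_{TT}+\langle Y,\operatorname{Adj}_T\rangle$. Then
$$\sum_Tg(T)=f(F)\sum_T\det K_{TT}<0 .$$
If $\det K_{TT}=0$, part 2 of Lemma 6 gives $g(T)=\operatorname{tr}(B\operatorname{Adj}_TB^\top)\ge0$. Otherwise $g(T)=f(J_T)\det K_{TT}$. So any $T$ with $g(T)<0$ yields (3).

**Finding such a set.** For $|Q|\le n-k$, let $\bar g(Q)=\sum_{T\supseteq Q}g(T)$. We have $\bar g(\emptyset)<0$ and, for $|Q|<n-k$,
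$$\sum_{i\notin Q}\bar g(Q\cup\{i\})=(n-k-|Q|)\,\bar g(Q).$$
We can therefore add one element at a time while keeping $\bar g$ negative.

To evaluate $\bar g(Q)$, let $I_{Q^c}$ be the diagonal indicator of the complement of $Q$. The coefficient of $z^k$ in $\det(K+uY+zI_{Q^c})$ is $\sum_{T\supseteq Q}\det(K+uY)_{TT}$. Its constant and linear coefficients in $u$ are $\sum_{T\supseteq Q}\det K_{TT}$ and $\sum_{T\supseteq Q}\langle Y,\operatorname{Adj}_T\rangle$. Both are obtained by interpolation from $(n+1)^2$ determinants. ∎

## D Proof of Theorem 5

Let $\Omega=\operatorname{diag}(\omega)$. Replacing $y,A,\mathcal V$ by $\Omega^{1/2}y$, $A\Omega^{-1/2}$, $\Omega^{1/2}\mathcal V$ reduces the claim to $\omega_i=1$. The case $k\ge n$ is trivial. Assume $k<n$, so that $n\ge2$, and run Algorithm 1.

**Step 1: the iterates are bounded.** At step $j$, inequality (3) gives
$$\langle(U_j)_+,D_j^\top D_j-\theta I\rangle+\langle\Gamma_j,D_j\rangle\le\beta\rho_j\big(n-\|D_j\|_F^2\big). \tag{8}$$
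The left side is at least $-\rho_j\sqrt n-\rho_j\|D_j\|_F$. Hence $x=\beta\|D_j\|_F$ satisfies $x^2-x\le\beta^2n+\beta\sqrt n\le2$, and so $x\le2$. Since $\rho_j\ge2\beta^{-3}$,
$$\|D_j\|_F^2\le4\beta^{-2}\le2\beta\rho_j. \tag{9}$$

**Step 2: the potential grows slowly.** The norm $\|U_+\|_F$ is the distance from $U$ to the negative semidefinite cone. Therefore $\|(U+E)_+\|_F\le\|U_++E\|_F$ for symmetric $E$. Also, because $1/2\le\theta\le1$,
$$\|D_j^\top D_j-\theta I\|_F^2+\|D_j\|_F^2\le\|D_j\|_F^4+n .$$
Expanding the squares and applying (8) and (9),
$$\rho_{j+1}^2\le\rho_j^2+2\beta\rho_j\big(n-\|D_j\|_F^2\big)+\|D_j\|_F^4+n\le\rho_j^2+2\beta n\rho_j+n\le(\rho_j+2\beta n)^2 .$$
After $\beta^{-4}$ steps, the potential divided by the number of steps is at most $2\beta+2\beta n\le\zeta$, where $\zeta=1/(4n^2)$. For uniform $j$ and $\bar D=\mathbb ED_j=\tilde A(\bar H-I)$, this gives
$$\mathbb ED_j^\top D_j\preceq(\theta+\zeta)I,\qquad\|\bar D\|_F\le\zeta. \tag{10}$$

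**Step 3: the remaining bias is removed.** The lower block of $\bar D$ gives $\|\bar H-I\|\le\zeta/\delta\le1/2$. So $\bar H$ is invertible and $\|\bar H^{-1}\|\le2$. The matrix $\hat A=A\bar H^{-1}H_j$ has mean $A$, has at most $k$ nonzero columns, and agrees with $A$ on $\mathcal V$.

Put $E=A(I-\bar H)\bar H^{-1}$. The upper block of $\bar D$ gives $\|E\|\le2\zeta$. Since $A\bar H^{-1}=A+E$,
$$\hat A-A=(A+E)(H_j-\bar H)=\begin{pmatrix}I&E/\delta\end{pmatrix}(D_j-\bar D).$$
By (10), for every $y$,
$$\mathbb E\|(\hat A-A)y\|^2\le\Big(1+\frac{4\zeta^2}{\delta^2}\Big)(\theta+\zeta)\|y\|^2\le\Big(1-\frac1{2n}+\frac3{4n^2}\Big)\|y\|^2\le\|y\|^2 .$$
Applying this to $y-v$ with $v\in\mathcal V$ proves (6). The algorithm makes $O(n^{12})$ calls to Select, so it runs in polynomial time. ∎

## E Proof of Lemma 9

**Part 1.** For $t\ge1$, draw $y\sim N(0,\Sigma+tXX^\top)$. Then $\mathbb EL(y)=\operatorname{tr}\Sigma$. By (1), some fixed random seed has average error at most $\varepsilon\operatorname{tr}\Sigma$.

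With that seed, the event that the design reads exactly the set $S$ is determined by $y_S$, and so is the output on that event. The conditional covariance of $Ay$ given $y_S$ does not depend on the value of $y_S$. The average error is therefore at least
$$\min_{|S|\le k}\mathbb E\|Ay-\mathbb E[Ay\mid y_S]\|^2 .$$
For the minimizing set, $\mathbb E[Ay\mid y_S]=B_ty$ for a matrix $B_t$ with at most $k$ nonzero columns. Thus
$$\operatorname{tr}\big((B_t-A)\Sigma(B_t-A)^\top\big)+t\|(B_t-A)X\|_F^2\le\varepsilon\operatorname{tr}\Sigma .$$
Since $\Sigma+XX^\top\succ0$, the matrices $B_t$ are bounded. Any limit point as $t\to\infty$ lies in $\mathcal B$ and satisfies the claim.

**Part 2.** For $B\in\mathcal B$ we have $B-A=(B-A)P$, so we regard $(B-A)^\top(B-A)$ as a form on the range of $P$. Suppose the convex hull of these forms misses the open convex set $\{Y:Y\prec\varepsilon'I\}$ of forms on that range. Separation gives a nonzero $\Sigma=P\Sigma P\succeq0$ with
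$$\langle(B-A)^\top(B-A),\Sigma\rangle\ge\varepsilon'\operatorname{tr}\Sigma\qquad\text{for all }B\in\mathcal B .$$
This contradicts part 1 applied to $\Sigma+\eta P$ for small $\eta>0$. ∎

## F Proof of Theorem 2

Put $A=MX^+/\sqrt\varepsilon$. For a matrix $B$ with columns $b_i$, let $\Psi(B)=\sum_i\|b_i\|^2/(1+\|b_i\|^2)$. Then $\Psi(A)=\kappa$ and $\nabla\Psi(A)=G$.

With $u=\|b_i\|^2$, the Hessian of the $i$th summand has eigenvalues among $2/(1+u)^2$ and $(2-6u)/(1+u)^3$. These lie in $[-1/2,2]$. Hence, for all $\Delta$,
$$-\tfrac14\|\Delta\|_F^2\le\Psi(A+\Delta)-\kappa-\langle G,\Delta\rangle\le\|\Delta\|_F^2. \tag{11}$$
The squared gradient norm of a summand is $4u/(1+u)^4\le4u/(1+u)$. Therefore $\|GP\|_*\le\sqrt d\,\|G\|_F\le2\sqrt{d\kappa}$.

**Lower bound.** By part 2 of Lemma 9 and the continuity of $\kappa_a$ in $\varepsilon$, it suffices to treat a random $\hat A$ with at most $k$ nonzero columns and $\mathbb E(\hat A-A)^\top(\hat A-A)\preceq P$.

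Let $B=\mathbb E\hat A$ and $\Delta=B-A$. Jensen's inequality gives $\Delta^\top\Delta\preceq P$. So $\Delta=\Delta P$ and $\|\Delta\|\le1$, which imply
$$\|\Delta\|_F^2\le d,\qquad\langle G,\Delta\rangle\ge-\|GP\|_* .$$
Let $\pi_i$ be the probability that column $i$ of $\hat A$ is nonzero. That column has mean $b_i$ and total variance at most one. By Cauchy–Schwarz, $\|b_i\|^2\le\pi_i(\|b_i\|^2+1)$. Summing and using (11),
$$k\ge\sum_i\pi_i\ge\Psi(B)\ge\kappa_a-d/4 .$$

**Upper bound.** Let $GP=Q_1\Lambda Q_2^\top$ be a compact singular value decomposition, and put $\Delta=-Q_1Q_2^\top$. If $GP=0$, take $\Delta=0$. Then $\langle G,\Delta\rangle=-\|GP\|_*$, and $P_0=\Delta^\top\Delta$ is a projector of rank at most $d$ with $P_0\preceq P$. By (11), $\Psi(A+\Delta)\le\kappa_a+d$.

Apply Theorem 5 to the target $A+\Delta$, with unit weights and $\mathcal V=\operatorname{col}(X)\oplus\operatorname{range}(P_0)$. The design has size at most $\lceil\kappa_a+d\rceil+2d+1\le\kappa_a+3d+2$. Its squared bias and its variance are controlled by orthogonal parts of the residual:
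$$\mathbb E\|\hat Ay-Ay\|^2\le\|P_0y\|^2+\|(P-P_0)y\|^2=L(y).$$
So $\hat w=\sqrt\varepsilon M^{-1}\hat Ay$ is $\varepsilon$-accurate. ∎

## G Proof of Theorem 3

**Construction.** Take a 5-regular graph with $\nu$ vertices and $m=5\nu/2$ edges. Create one coordinate for each vertex $v$. Create one more for each triple $(e,v,a)$, where $v$ is an endpoint of the edge $e$ and $a\in\{1,2,3\}$. Thus
$$d=\nu+6m=6\nu+4m=32m/5 .$$
Define two kinds of blocks of coordinates.

- The vertex block $(v,a)$ is $\{v\}\cup\{(e,v,a):e\ni v\}$. It has size 6 and is listed twice.
- For $e=uv$ and $a\ne a'$, the edge block $(e,a,a')$ is $\{(e,u,b):b\ne a\}\cup\{(e,v,b):b\ne a'\}$. It has size 4.

A block of size $l$ contributes to $X$ the rows of the orthogonal matrix $I-\frac2l\mathbf 1\mathbf 1^\top$, placed on its coordinates. Each coordinate lies in six blocks, so $X^\top X=6I$ and $n=6d$.

Every row has unit norm and is nonzero on its whole block. Entries of vertex rows are multiples of $1/3$, and entries of edge rows are multiples of $1/2$. So a nonzero inner product of two rows has magnitude at least $1/9$.

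**Colorable graphs.** A proper coloring selects one block for each vertex and each edge, and these blocks partition the coordinates. The six permutations of the colors use each edge block once and each vertex block twice. The rows of $X$ therefore split into six orthonormal bases.

Read a uniformly chosen basis $S$ and return $\hat w=X_S^\top y_S$. Then $\mathbb E\hat w=X^\top y/6=w(y)$ and
$$\mathbb E\|\hat w-w(y)\|^2=\mathbb E\|(Py)_S\|^2=L(y)/6 .$$
Hence $k_u\le d$.

**A small design gives many orthogonal rows.** Suppose $k_a\le(1+c)d$. Part 1 of Lemma 9 with $\Sigma=P$ gives a matrix $B$, supported on a set $S$ of at most $(1+c)d$ columns, with $BX=I$ and $\|B-X^+\|_F^2\le5d/6$. Hence
$$\|B\|_F^2=\|X^+\|_F^2+\|B-X^+\|_F^2\le d .$$
We use only the weaker bound $\|B\|_F^2\le(1+c)d$.

Let $\lambda_1,\dots,\lambda_d\in(0,6]$ be the eigenvalues of $X_S^\top X_S$. They sum to $|S|\ge d$. The pseudoinverse is the left inverse of least Frobenius norm, so $\sum_j1/\lambda_j\le(1+c)d$. Thus
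$$\sum_j(\lambda_j-1)^2\le6\sum_j\Big(\lambda_j+\frac1{\lambda_j}-2\Big)\le12cd .$$
It follows that
$$\sum_{i\ne i'\in S}\langle x_i,x_{i'}\rangle^2=\sum_j(\lambda_j-1)^2+|S|-d\le13cd .$$
At most $81\cdot13cd/2\le527cd$ unordered pairs in $S$ are nonorthogonal. Deleting one row from each leaves an orthonormal set $S'$ with $|S'|\ge d-527cd$.

**Orthogonal rows give a coloring.** Give $v$ the color $a$ if $S'$ contains a row of the block $(v,a)$. Blocks of different colors at $v$ share exactly one coordinate, so their rows are not orthogonal and the color is unique. Let $z$ be the number of uncolored vertices and $b$ the number of monochromatic edges between colored vertices.

A colored vertex contributes at most six rows to $S'$. Suppose $v$ has color $a$ and $v\in e$. An edge block of $e$ meets the block $(v,a)$ in at most the coordinate $(e,v,a)$, so every row of $e$ in $S'$ vanishes there. Hence $e$ contributes at most four rows, plus one for each uncolored endpoint. A monochromatic edge contributes none, because no edge block avoids the same color at both ends. Therefore
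$$|S'|\le6(\nu-z)+4m+5z-4b=d-z-4b .$$
Color the remaining vertices arbitrarily. The number of monochromatic edges is at most
$$b+5z\le5\cdot527cd=16864\,cm .$$
For $c=\gamma/20000$ this is less than $\gamma m$. Lemma 11 completes the proof. ∎

*Remark (larger budgets).* Assume $cd\ge1/6$, and let $q\ge1$ be polynomial in $d$. Add a new coordinate and $q$ rows equal to $e_{d+1}^\top/(q^2d)$. For a colorable graph, reading all new rows gives $k_u\le d+q$.

Conversely, suppose $k_a\le(1+c)d+q$. Apply part 1 of Lemma 9 with $\Sigma=P_{\rm old}\oplus q^{-1}P_{\rm new}$, for which $\varepsilon\operatorname{tr}\Sigma\le(5d+1)/6$. Omitting a new row would alone contribute $qd^2$ to the error, so all $q$ are used. The old block of $B$ then has at most $(1+c)d$ nonzero columns and squared norm at most $d+1/6\le(1+c)d$. The proof above applies to it.

## H Proof of Theorem 4

Fix the order of the rows. Define $c_i\in\mathbb R^n$ by
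$$c_i^\top y=y_i-x_i^\top V_{i-1}^+\sum_{j<i}x_jy_j .$$
This is the recursive residual of Brown et al. (1975). The vector $c_i$ is supported on $\{1,\dots,i\}$, and its $i$th entry is one.

If $x_i$ lies in the range of $V_{i-1}$, adding row $i$ raises the residual sum of squares by
$$\frac{(c_i^\top y)^2}{1+x_i^\top V_{i-1}^+x_i}=(1-h_i)(c_i^\top y)^2 .$$
Otherwise the increase is zero and $h_i=1$. Hence
$$L(y)=\sum_i(1-h_i)(c_i^\top y)^2. \tag{12}$$
Taking $y=e_i$ gives
$$\sum_{j>i}(1-h_j)(c_j^\top e_i)^2=h_i-\ell_i. \tag{13}$$
In particular $\ell_i\le h_i\le1$, so $0<p_i\le1$.

Let $\xi_i=I_i/p_i-1$ and $E_i=I+\xi_ie_ic_i^\top$. Recursion (5) says that $\tilde y=E_n\cdots E_1y$. Put $A=MX^+$ and $b_i=AE_n\cdots E_{i+1}e_i$. Telescoping gives
$$M(\hat w_n-w(y))=\sum_i\xi_ib_i\,c_i^\top y,\qquad b_i=Ae_i+\sum_{j>i}\xi_jb_j\,c_j^\top e_i .$$
The variable $\xi_i$ is centered and independent of $\xi_{i+1},\dots,\xi_n$, which determine $b_i$. The vectors $\xi_ib_i$ are therefore centered and mutually uncorrelated. This proves unbiasedness.

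We claim that $\mathbb E\|\xi_ib_i\|^2=\varepsilon(1-h_i)$, by downward induction on $i$. If the claim holds for all $j>i$, then (13) gives $\mathbb E\|b_i\|^2=s_i+\varepsilon(h_i-\ell_i)$. By (4),
$$\mathbb E\xi_i^2=\frac1{p_i}-1=\frac{\varepsilon(1-h_i)}{s_i+\varepsilon(h_i-\ell_i)} .$$
Multiplying proves the claim. With (12), the mean squared error is exactly $\varepsilon L(y)$.

Since $h_i-\ell_i\le h_i(1-\ell_i)$, Lemma 8 gives
$$\sum_ip_i\le\sum_i\frac{s_i}{s_i+\varepsilon(1-\ell_i)}+\sum_ih_i\le k_u(\varepsilon)+\sum_ih_i .$$
Given the set of the first $i$ rows, the last of them is uniform, and their leverages within that set sum to at most $d$. So $\mathbb Eh_i\le\min(1,d/i)$, and $\mathbb E\sum_ih_i\le d\ln(en/d)$. ∎

## I Limitations

1. Our general guarantees are additive in the number of responses. They do not give a multiplicative approximation of $R_k^*$ at the same budget for every matrix. Section 4.1 gives one when $\max_is_i\le\tau_k$.
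2. The best constant in front of $d$ is not determined.
3. Algorithm 1 is polynomial but far from practical. The fast variant pays a logarithmic factor in the additive term and controls its size only in expectation.
4. All error bounds concern the mean square. We prove no exponential tail bounds.
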